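# Trading posterior draws for likelihood evaluations: Candidate's formula on a finite parameter space

Claude

*Autonomous unpublished manuscript*

Candidate's formula estimates a marginal likelihood from a posterior sample and one evaluation of the likelihood, but it suffers when the sample is sparse. We ask how much sparseness a given number of evaluations can overcome. The parameter space is finite, the posterior is arbitrary on at most $k$ points, and $m$ independent draws are given without their likelihood values. With one evaluation and $m=k\exp(-x\sqrt{\log k})$ for fixed $x>0$, the minimax mean square relative error tends to $1-\exp(-x^2/2)$. With $M$ evaluations, we determine up to absolute constants which pairs $(m,M)$ attain relative accuracy $\varepsilon$ with probability $3/4$, provided that $M$ and an effective support size exceed constant multiples of $\varepsilon^{-2}$. For fixed accuracy, a space of at least $k^2$ points and $M=k^\beta$ with $0<\beta<1$, the number of draws needed is of order $\max_{J\ge1}k^{J/(J+1)}M^{1-J}$. In this setting, order $k^{1/6}$ evaluations are necessary and sufficient to manage with order $\sqrt k$ draws, which is the best possible even when all sampled likelihood values are free.

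*Keywords:* bridge sampling, Candidate's formula, data sparseness, Good–Turing estimate, marginal likelihood, minimax risk, normalizing constant

## 1. Introduction

Let $y$ be data with likelihood $f(y\mid\theta)$, let $\pi(\theta)$ be a prior, and write $q(\theta)=f(y\mid\theta)\pi(\theta)$. Comparing models requires the marginal likelihood $C$, the total mass of $q$. At every point of positive posterior probability,

$$C=\frac{q(\theta)}{\pi(\theta\mid y)}.\tag{1}$$

This is Candidate's formula (Besag 1989, Chib 1995). Estimates based on it need very few values of $q$. That matters when posterior draws are easier to obtain than likelihood values, as when a sampler works with latent variables which the likelihood must integrate out. Llorente *et al.* (2023) review these and other estimates of $C$.

Hsiao, Huang and Chang (2004) put a kernel estimate in the denominator of (1) and studied the best point for a single evaluation. They identified sparseness of the sample as the main obstacle, proposed averaging over $M$ points as a remedy, and left open how to choose the number and location of the points. With a uniform kernel their estimate counts the draws in a cell. If $m$ draws are spread evenly over $k$ cells, then $M$ cells fixed in advance receive $mM/k$ draws on average, so this remedy needs $mM$ to be at least of order $k$.

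Much more is known when every draw comes with its value of $q$. George and McCulloch (1997) used capture–recapture ideas for this case in variable selection. Motwani, Panigrahy and Xu (2007) and Beretta and Tětek (2022) treated it as the estimation of a sum of $k$ weights. The latter showed that order $\sqrt k/\varepsilon$ draws are necessary and sufficient for relative accuracy $\varepsilon$. The order becomes $k^{1/3}\varepsilon^{-4/3}$ when uniform draws are also allowed and $\varepsilon$ is not too small. Recent work includes Bhattacharya, Mondal and Pradhan (2026) and Braams (2026). These studies do not budget evaluations separately from draws, and we know of no earlier minimax result that does so for arbitrary discrete posteriors.

In this article we determine how draws and evaluations trade against each other. We take a finite parameter space, so that there is no smoothing bias and only sparseness remains. The relation $mM\asymp k$ turns out to be far from optimal. Even one evaluation gives a consistent estimate from fewer than $k/(\log k)^a$ draws, for any fixed $a$. For polynomially many evaluations the optimal law has infinitely many phases, and it contains the two rates of Beretta and Tětek as special cases. Section 2 describes the estimates and states the theorems. Section 3 works out particular budgets, and Section 4 discusses what remains open. The proofs are in the Appendix.

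## 2. Candidate's method with count classes

### 2.1. *The approach*

The parameter space $\Theta$ has $N$ points. We know $\Theta$ and a number $k\le N$. The function $q\ge0$ is unknown, and is positive at no fewer than one and no more than $k$ points. An *$(m,M)$-procedure* receives $m$ independent draws from $q/C$, evaluates $q$ at no more than $M$ points of $\Theta$, and returns $\hat C\in(0,\infty]$. It may randomize, and each point may depend on the draws and on earlier evaluations. Using the loss of Hsiao *et al.* (2004), put

$$R(m,M)=\inf_{\text{procedures}}\ \sup_q\ E\Big(\frac{C}{\hat C}-1\Big)^2 .$$

A *Poisson sample of size $L$* consists of a Poisson($L$) number of draws. Its counts $X_\theta$ are independent Poisson variables with means

$$\lambda_\theta=t\,q(\theta),\qquad t=L/C .$$

The points with $X_\theta=j$ form *class $j$*. Write $p_j(\lambda)=e^{-\lambda}\lambda^j/j!$, and for $j\ge1$ let

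$$n_j=\sum_\theta p_j(\lambda_\theta),\qquad S_j=j!\,n_j .$$

Thus $n_j$ is the expected size of class $j$. A random member of a large class $j$ has approximately the law $P_j(\theta)=\lambda_\theta^je^{-\lambda_\theta}/S_j$. For $j\geq2$, the variable $1/\lambda_\theta$ has under $P_{j+1}$ the mean $S_j/S_{j+1}$ and the squared coefficient of variation $K_j-1$, where

$$K_j=S_{j-1}S_{j+1}/S_j^2 .$$

Moment identities of this kind go back to Good (1953) and Robbins (1956).

When $K_j$ is near one, the members of class $j+1$ have nearly equal posterior probabilities. Their common value can be read from the class sizes, although no member's own frequency estimates it. Moreover $\log K_j$, the second difference of $\log S_j$, cannot stay large for many consecutive $j$. A similar use of convexity underlies the cooling schedules of Štefankovič, Vempala and Vigoda (2009). We therefore look for a class with low curvature and evaluate there.

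Both of our estimates begin with two steps.

- *Splitting.* Take $m_0$ draws, with counts $Y_\theta$, and replace each $\theta$ by $1+Y_\theta$ copies of weight $q(\theta)/(1+Y_\theta)$. Later draws are assigned to a copy uniformly at random. This leaves $C$ unchanged, and an evaluation at a copy costs one evaluation of $q$. The device is from Diakonikolas and Kane (2016). From then on, $q$, $\lambda_\theta$ and $n_j$ refer to the split space.
- *Pilot.* Take a Poisson sample of size $L$, and let $\hat n_j$ be the size of its class $j$.

If a step below cannot be carried out, or would exceed a budget, we return $\hat C=\infty$.

**A fixed number of evaluations.** Let $\ell=\log k$, $m_0=\lfloor m/2\rfloor$ and $L=m/\ell$. Put $\hat S_j=j!\,\hat n_j$ for $j\ge1$ and $\hat S_0=S_0=2k$, and define $\hat K_j$ from $\hat S$ as $K_j$ is defined from $S$. Call an index $1\le j<m$ *admissible* if $\hat n_i\ge\ell^4$ for every positive $i\in\{j-1,j,j+1\}$. Choose the admissible $j$ with the least $\hat K_j$. In each of $M$ new Poisson samples of size $L$, pick a point $\theta_l$ uniformly from class $j+1$. The estimate is given by

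$$\frac1{\hat C}=\frac{\hat S_{j+1}}{L\,\hat S_j\,(M+\hat K_j-1)}\sum_{l=1}^M\frac1{q(\theta_l)} .\tag{2}$$

For $M=1$ this is formula (1) with $\hat\pi(\theta_1\mid y)=\hat S_j/(L\hat S_{j-1})$.

**A larger number of evaluations.** Let $0<\varepsilon\le1/2$ be the required accuracy, and let $B>1$ measure the evaluation budget in units of $\varepsilon^{-2}$. Define

$$\kappa=\min(k,N/B),\qquad r=\varepsilon^2\kappa,\qquad \Psi=\Psi(r,B)=\max_{J=1,2,\dots}\ r^{J/(J+1)}B^{1-J}.\tag{3}$$

For a large absolute constant $A$, set

$$U=A\varepsilon^{-2},\quad T=UB,\quad L=4U\Psi,\quad m_0=\lfloor200L\rfloor .$$

Put $\hat a_0=a_0=2Tr$ and $\hat a_i=\max(\hat n_i,T)$ for $i\ge1$. Let $j\ge1$ be the first index with

$$\hat a_{j-1}\hat a_{j+1}\le9B^2\hat n_j^2 .\tag{4}$$

Let $\rho_i=T/\hat a_i$ for $i\in\{j-1,j,j+1\}$ and $\rho_i=0$ otherwise, except that $\rho_0=0$ whenever $N+m_0>a_0$. In a new Poisson sample of size $L$, evaluate each point $\theta$ independently with probability $\rho_{X_\theta}$. Let $\mathcal E$ be the set of evaluated points with $q(\theta)>0$. Solve

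$$\sum_{\theta\in\mathcal E}X_\theta=\sum_{\theta\in\mathcal E}\frac{\sum_i i\,\rho_i\{\hat t\,q(\theta)\}^i/i!}{\sum_i\rho_i\{\hat t\,q(\theta)\}^i/i!}\tag{5}$$

for $\hat t$, and return $\hat C=L/\hat t$. Equation (5) is a conditional likelihood equation. It is a form of bridge sampling or reverse logistic regression (Bennett 1976, Geyer 1994, Meng and Wong 1996), applied to three adjacent count classes.

### 2.2. *Theoretical results*

The first theorem gives the trade-off. Its two parts differ only by absolute constants.

**Theorem 1.** *There are absolute positive constants $c_1,c_2,B_0,r_0$ with the following property. Let $0<\varepsilon\le1/2$ and $B\ge B_0$, and suppose that $r$ in (3) is at least $r_0$.*

*(a) If $m\ge c_2\varepsilon^{-2}\Psi(r,B)$ and $M\ge c_2\varepsilon^{-2}B$, then the estimate (5) satisfies $P(|C/\hat C-1|\le\varepsilon)\ge3/4$ for every $q$.*

*(b) If $m\le c_1\varepsilon^{-2}\Psi(r,B)$ and $M\le c_1\varepsilon^{-2}B$, then every $(m,M)$-procedure has $P(|C/\hat C-1|\le\varepsilon)<3/4$ for some $q$.*

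The integer $J$ in (3) is the number of distinct positive values of $q$ in the hardest posterior that we construct. For $j\le J$, class $j$ is filled almost entirely by points of the $j$th value, and higher classes are too small to help. Evaluations then rarely find the same value in two different classes, which is what (5) relies on.

For a fixed number of evaluations we study the risk itself. For one evaluation its limit is exact.

**Theorem 2.** *Fix $M\ge1$ and $x>0$. Let $k\to\infty$, with any $N\ge k$ and with $\log(k/m)/\sqrt{\log k}\to x$. Then*

$$1-e^{-x^2/(2M)}\le\liminf R(m,M)\le\limsup R(m,M)\le\frac{e^{x^2/2}-1}{e^{x^2/2}-1+M},$$

*and the estimate (2) satisfies the upper bound. In particular,*

$$R(m,1)\to1-e^{-x^2/2},$$

*and (2) is asymptotically minimax for one evaluation.*

Hsiao *et al.* (2004) found that a good evaluation point balances high density against a small Hessian. Theorem 2 gives a counterpart that needs no smoothness. One should evaluate in a well-populated count class at which $\log S_j$ has the smallest second difference.

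### 2.3. *Guidelines for implementation*

1. *Order of computation.* Both estimates choose all their points from the draws alone, so the evaluations can run in parallel. The lower bounds allow sequential choices.
2. *Unvisited points.* Estimate (2) uses only visited points. So does (5), unless $j=1$ and $N+m_0\le a_0$.
3. *Continuous parameters.* Suppose that a region of $R^p$ is divided into $N$ cells of known volume. Suppose that $q$ vanishes outside at most $k$ of them, and varies by a factor of at most $e^\eta$ within each of these. One evaluation then gives the mass of a cell to within a factor $e^{\pm\eta}$. Each term on the right of (5) increases with $\hat tq(\theta)$, so $\hat t$ changes by at most that factor. The proof of Theorem 1(a) thus gives $|\log(C/\hat C)|\le\varepsilon/2+\eta$ with probability at least $3/4$.
4. *Markov chain output.* The theorems assume independent draws. If the joint law of thinned output is within total variation distance $\eta$ of that of independent posterior draws, the success probability in Theorem 1(a) falls by at most $\eta$.

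## 3. A comparison of budgets

The comparisons in this section follow from the theorems and involve no simulation. Let $m^*$ be the least number of draws for which accuracy $\varepsilon$ can be guaranteed with probability $3/4$.

### 3.1. *Polynomially many evaluations*

Fix $\varepsilon$ and $0<\beta<1$, and let $M=\lceil k^\beta\rceil$. The maximizing $J$ in (3) stays bounded as $k\to\infty$, so a constant factor in $B$ changes $\Psi$ by only a constant factor. Hence $m^*$ has exact order $k^\alpha$, where

$$\alpha=\max_{J\ge1}\Big\{\frac{J}{J+1}-(J-1)\beta\Big\}\quad\text{if }N\ge k^2,$$

$$\alpha=\max_{J\ge1}\Big\{\frac{J(1-\beta)}{J+1}-(J-1)\beta\Big\}\quad\text{if }N=k .$$

Each curve is piecewise linear, with infinitely many corners accumulating at $\beta=0$. Table 1 lists the first four. Counting draws at points fixed in advance would require an exponent of at least $1-\beta$.

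**Table 1.** *Corners of the optimal trade-off, with $M=k^\beta$ and $m^*\asymp k^\alpha$*

| $J$ | $(\beta,\alpha)$ for $N\ge k^2$ | $(\beta,\alpha)$ for $N=k$ |
|---|---|---|
| 2 | (1/6, 1/2) | (1/7, 3/7) |
| 3 | (1/12, 7/12) | (1/13, 7/13) |
| 4 | (1/20, 13/20) | (1/21, 13/21) |
| 5 | (1/30, 7/10) | (1/31, 21/31) |

Now let $\varepsilon$ vary, with $\varepsilon^2k$ large. For $N\ge k^2$, the choice $B=r^{1/2}$ gives $m\asymp M\asymp\sqrt k/\varepsilon$. For $N=k$, the choice $B=(\varepsilon^2k)^{1/3}$ gives $m\asymp M\asymp k^{1/3}\varepsilon^{-4/3}$. These are the rates of Beretta and Tětek (2022).

In the first case $\Psi=\sqrt r$ already holds at $B=r^{1/6}$, whereas $\Psi\ge r^{2/3}/B$ for every $B$. So to work with order $\sqrt k/\varepsilon$ draws, order $k^{1/6}\varepsilon^{-5/3}$ evaluations are necessary and sufficient.

### 3.2. *Few evaluations*

For $B\le r$, optimizing over $J$ gives

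$$\log(r/\Psi)=2\sqrt{\log r\,\log B}+O(\log B).$$

Hence, for fixed $\varepsilon$ and any $N\geq k$, if $M\to\infty$ and $\log M=o(\log k)$, then

$$m^*=k\exp\big\{-(2+o(1))\sqrt{\log k\,\log M}\big\}.$$

For fixed $M$ and $m\le k$, Theorem 2 and monotonicity in $m$ show that $R(m,M)\to0$ if and only if $\log(k/m)=o(\sqrt{\log k})$. By contrast, take the uniform posterior on $k$ points and $m\le k/2$. The relative frequency of any point is either zero or at least twice its probability. Substituting it in (1) therefore incurs a loss of at least one, however the point is chosen.

## 4. Concluding remarks

A posterior sample can be too sparse to estimate any individual probability by its frequency and still determine the marginal likelihood after one evaluation. The information lies in how many points were visited once, twice, and so on. Further evaluations link neighbouring count classes, and the cost of finding such a link produces the phases of Theorem 1.

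Several questions remain. Theorem 1 concerns accuracy in probability, and we have not optimized its constants, which are large. The bounds of Theorem 2 agree only for $M=1$, although for every fixed $M$ their ratio tends to one as $x\to0$. Both estimates use the bound $k$. Finally, a sampler that reveals likelihood ratios or full conditionals supplies information that our model excludes, and the lower bounds do not apply to it.

## Appendix of proofs

Constants in $O(\cdot)$ are absolute in the proof of Theorem 1, and uniform in $q$ and $N$ in the proof of Theorem 2.

**Lemma 1.** *After splitting, the space has $N'=N+m_0$ points, of which at most $k'=k+m_0$ have positive weight. Moreover $P(n_1<L/2)\le2L/(m_0+1)$.*

**Proof:** The first claim is clear. Let $\pi_\theta$ be a posterior probability before splitting. Since $Y_\theta$ is binomial, $E\{1/(1+Y_\theta)\}\le1/\{(m_0+1)\pi_\theta\}$ when $\pi_\theta>0$. The sum of $\lambda^2$ over the split space is $L^2\sum_\theta\pi_\theta^2/(1+Y_\theta)$, so its expectation is at most $L^2/(m_0+1)$. Now use $n_1=\sum\lambda e^{-\lambda}\ge L-\sum\lambda^2$ and Markov's inequality. □

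The next lemma uses the parameters of estimate (5), with $a_i=\max(n_i,T)$ for $i\ge1$.

**Lemma 2.** *Suppose that $B\ge4$, $r\ge1$ and $n_1\ge L/2$. Then some $j\ge1$ satisfies*

$$a_{j-1}a_{j+1}\le B^2n_j^2 .\tag{6}$$

*If $j^*$ is the first such index, then $n_i\ge U$ for $1\le i\le j^*$, and*

$$\sum_{i=1}^{j^*+1}\frac1{\max(n_i,U)}\le\frac2U .$$

**Proof:** We have $n_1\ge2U\Psi\ge2U\sqrt r$ and $\sum_i in_i=L$.

Suppose first that $n_1<T$. Then $2n_2\le L-n_1\le n_1$, so $a_2=T$. Thus $a_0a_2=2rU^2B^2\le B^2n_1^2$. Hence $j^*=1$, and the other claims follow.

Suppose next that $n_1\ge T$. Let $J$ be the largest integer with $n_1,\dots,n_J\ge T$, so that $a_{J+1}=T$. If (6) failed for all $j\le J$, induction would give $a_j/a_{j+1}<B^{-2j}a_0/a_1$ for these $j$. Multiplying the inequalities yields

$$\frac{a_1}{T}<B^{-J(J+1)}\Big(\frac{2Tr}{a_1}\Big)^J,$$

that is,

$$n_1<U(2r)^{J/(J+1)}B^{1-J}\le2U\Psi .$$

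This is a contradiction. Hence $j^*\le J$, and $n_i=a_i\ge T$ for $1\le i\le j^*$.

Because (6) fails before $j^*$, the successive ratios of $a_1,\dots,a_{j^*}$ increase by factors greater than $4$. At most one of them lies in $[1/2,2]$. The sequence therefore consists of a run that at least halves at each step, followed by a run that at least doubles. All its terms are at least $T$, so their reciprocals sum to at most $4/T\le1/U$. The term $i=j^*+1$ adds at most $1/U$. □

**Proof for Theorem 1(a):** We analyse the procedure without budget limits, and count an overrun as a failure.

*Splitting.* By (3), $\Psi/r\le\max(r^{-1/2},B^{-1})$. For large $r_0$ and $B_0$ we therefore have $m_0\le800U\Psi\le Ur$. Since $\kappa\le Ur$,

$$\min(Bk',N')\le B(\kappa+m_0)\le a_0 .\tag{7}$$

By Lemma 1, $n_1\ge L/2$ with probability at least $0.99$. Condition on a splitting for which this holds.

*The pilot.* Each $\hat n_i$ is a sum of independent indicators, so its variance is at most $n_i$. By Chebyshev's inequality and Lemma 2, with probability at least $1-8/U$,

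$$|\hat n_i-n_i|\le\tfrac12\max(n_i,U),\qquad1\le i\le j^*+1 .$$

Condition on such a pilot. Then $\hat n_i/n_i\in[1/2,3/2]$ for $1\le i\le j^*$, and $\hat a_i/a_i\in[1/2,3/2]$ for $0\le i\le j^*+1$. So $j^*$ satisfies (4), and the selected index $j$ is at most $j^*$. It follows that

$$\rho_jn_j\ge\min(n_j,2T/3)\ge U,\qquad \frac{Tn_j}{\sqrt{\hat a_{j-1}\hat a_{j+1}}}\ge\frac{Un_j}{3\hat n_j}\ge\frac{2U}9 .\tag{8}$$

The expected number of evaluations in each of the three classes is at most $2T$. For class $0$ this holds because $\rho_0>0$ only when $N'\le a_0$. By Markov's inequality, the procedure exceeds $600T$ evaluations with probability at most $0.01$. Unconditionally, it exceeds $400L$ draws with probability at most $0.01$.

*The information.* For a point with $q(\theta)>0$, put $b_i=\rho_ip_i(\lambda_\theta)$ and $b=\sum_ib_i=P(\theta\in\mathcal E)$. Given $\mathcal E$, the counts of its members are independent, with laws $(b_i/b)_i$. Let $V_\theta\le1$ be the variance of this law, and let $I=\sum_{\theta\in\mathcal E}V_\theta$. Writing a variance as a sum over pairs of values gives

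$$bV_\theta\ge\frac{b_j(b_{j-1}+b_{j+1})}{b}\ge\tfrac12\min(b_j,\ b_{j-1}+b_{j+1}).\tag{9}$$

Suppose first that $\rho_{j-1}=T/\hat a_{j-1}$. Since $p_{j-1}p_{j+1}\ge p_j^2/2$, the inequality of arithmetic and geometric means gives

$$b_{j-1}+b_{j+1}\ge\sqrt{\rho_{j-1}\rho_{j+1}}\;p_j(\lambda_\theta).$$

Summing (9) over $\theta$ and using (8), we obtain $EI\ge U/9$.

The remaining case is $j=1$ and $N'>a_0$. Here $Bk'\le a_0$ by (7). Points with $\lambda_\theta<n_1/(2k')$ contribute at most $n_1/2$ to $n_1$. Since $p_2(\lambda)=\lambda p_1(\lambda)/2$, inequality (9) gives

$$EI\ge\tfrac14\min\Big(\rho_1n_1,\ \frac{\rho_2n_1^2}{4k'}\Big).$$

By (4),

$$\frac{\rho_2n_1^2}{k'}\ge\frac{UB^2n_1^2}{a_0\hat a_2}\ge\frac{Un_1^2}{9\hat n_1^2}\ge\frac{4U}{81}.$$

Thus $EI\ge U/324$ in both cases. The variable $I$ is a sum of independent terms in $[0,1]$, so $I\ge U/648$ except with probability $O(1/U)$.

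*The root.* Condition on $\mathcal E$, with $I\ge U/648$. Let $G(s)$ be the right side of (5) at $\hat t=e^s$, and let $s_0=\log t$. The left side of (5) has mean $G(s_0)$ and variance $I=G'(s_0)$.

The derivative $G'$ is a sum of variances, and $G''$ is the corresponding sum of third central moments. Each law has range at most $2$, so $|G''|\le2G'$. Hence $G$ is strictly increasing and

$$|G(s_0\pm\varepsilon/2)-G(s_0)|\ge\tfrac{\varepsilon}{2}e^{-1/2}I\ge\varepsilon I/4 .$$

By Chebyshev's inequality, (5) has a unique root, and it satisfies $|\log(\hat t/t)|\le\varepsilon/2$, except with probability $16/(\varepsilon^2I)=O(1/A)$. Since $C/\hat C=\hat t/t$, this gives $|C/\hat C-1|\le\varepsilon$.

The failure probabilities add up to at most $0.03+O(1/A)$, which is below $1/4$ for large $A$. Take $c_2=1600A$. □

**Proof for Theorem 1(b):** We construct two priors on $q$ whose normalizing constants differ, but whose expected class sizes agree for classes $1,\dots,J$. Matching moments on a geometric grid was used by Raskhodnikova *et al.* (2009) for support size estimation. Our weights are a truncated form of the discrete lognormal laws that exhibit moment indeterminacy (Heyde 1963, Leipnik 1981). The further requirement here is that evaluations should not separate the priors either.

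We choose $B_0$ large, then a constant $\delta>0$ small, and then $r_0$ large. We take $c_1=\delta/4$.

*The first prior.* Let $J$ attain the maximum in (3). For $1\le i\le J$ put

$$q_i=r^{-1/(J+1)}B^{2i-J-1},\qquad w_i=\delta\kappa B^{1-i^2}e^{q_i}.$$

If $J\ge2$, comparing the terms $J$ and $J-1$ in (3) gives $r^{1/(J+1)}\ge B^J$, and so $q_J\le1/B$. If $J=1$, then $q_1=r^{-1/2}$. Thus $q_i\le1$ for all $i$.

Independently for each $\theta\in\Theta$, assign type $i\geq1$ and weight $q_i$ with probability $w_i/N$. Otherwise assign type $0$ and weight $0$. Given the types, let $X_\theta$ be independent Poisson variables with means $\lambda_\theta=q(\theta)$. For $i\geq1$, the expected number of points of type $i$ and count $j\ge0$ is

$$\mu_{ij}=w_ip_j(q_i)=D_jB^{-(i-j)^2},\qquad D_j=\frac{\delta\kappa B^{1+j^2}}{j!}\big(r^{-1/(J+1)}B^{-J-1}\big)^j .$$

In particular,

$$\mu_{11}=\delta\varepsilon^{-2}\Psi,\qquad (J+1)!\,\mu_{i,J+1}=\delta\varepsilon^{-2}B^{1-(J+1-i)^2}.$$

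For $j>J$ it follows that

$$j\mu_{ij}\le\frac{\delta\varepsilon^{-2}B^{1-(J+1-i)^2}}{(j-J-1)!},$$

and therefore

$$\sum_{j>J}\sum_{i=1}^Jj\,\mu_{ij}\,e^{8(j-i)}=O(\delta\varepsilon^{-2}).\tag{10}$$

*The second prior.* Let $\tau=e^{-6\varepsilon}$. Keep the same weights $q_i$, but let the counts have means $\lambda_\theta=\tau q(\theta)$. Replace $w_i$ by

$$w_i'=\delta\kappa B^{1-i^2}(1+z_i)\tau^{-i}e^{\tau q_i},$$

with $z_i$ still to be chosen. The expected numbers become

$$\mu_{ij}'=\mu_{ij}(1+\Delta_{ij}),\qquad 1+\Delta_{ij}=(1+z_i)\tau^{j-i}.$$

We require

$$\sum_{i=1}^J\mu_{ij}'=\sum_{i=1}^J\mu_{ij},\qquad1\le j\le J.\tag{11}$$

This is the linear system

$$z_j+\sum_{i\ne j}B^{-(i-j)^2}\tau^{j-i}z_i=\sum_{i\ne j}B^{-(i-j)^2}(1-\tau^{j-i}),\qquad 1\le j\le J.$$

For every integer $d$ we have $\tau^d\le e^{3|d|}$ and $|\tau^d-1|\le6\varepsilon|d|e^{3|d|}$. The off-diagonal row sums are therefore $O(1/B)$, and the right sides are $O(\varepsilon/B)$, uniformly in $J$. For large $B_0$ the system has a solution with $\max_i|z_i|=O(\varepsilon/B)\le1/2$. Consequently

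$$|\Delta_{jj}|=O(\varepsilon/B),\qquad|\Delta_{ij}|=O(\varepsilon)\,e^{4|i-j|}.\tag{12}$$

Both $\sum_iw_i$ and $\sum_iw_i'$ are $O(\delta\kappa)$. For small $\delta$, both priors are thus well defined and give type $0$ probability at least $1/2$. By Markov's inequality, each gives a support of size at most $k$ with probability at least $0.99$.

*The normalizing constants are separated.* Let $\Lambda=\sum_\theta\lambda_\theta$. Then $C=\Lambda$ under the first prior and $C=\Lambda/\tau$ under the second. Under the first prior, $\Lambda$ has mean

$$\bar\Lambda=\sum_{i,j}j\mu_{ij}\ge\delta\varepsilon^{-2}\Psi\ge\delta\varepsilon^{-2}\sqrt r .$$

By (10), (11) and (12), its mean under the second prior differs from $\bar\Lambda$ by $O(\delta/\varepsilon)=O(\varepsilon r^{-1/2})\bar\Lambda$. Under either prior its variance is at most its mean, because $\lambda_\theta\le1$.

For large $r_0$, under either prior, we therefore have with probability at least $0.98$ both

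$$e^{-\varepsilon}\le\Lambda/\bar\Lambda\le e^{\varepsilon}\qquad\text{and}\qquad\sum_\theta X_\theta\ge\bar\Lambda/4\ge m .$$

Given $q$ and the total count, the counted points listed in random order are independent draws from $q/C$. We can thus run any $(m,M)$-procedure on the first $m$ of them.

On the events just described, $|C/\hat C-1|\le\varepsilon$ implies $\hat C\le e^{3\varepsilon}\bar\Lambda$ under the first prior, and $\hat C\ge e^{4\varepsilon}\bar\Lambda$ under the second. A procedure that succeeds with probability $3/4$ for every $q$ would therefore give a test between the priors whose two error probabilities sum to at most $2(0.25+0.03)=0.56$.

*The priors cannot be distinguished.* Reveal all the counts, and also the types of all points with count above $J$. We bound the Kullback–Leibler divergence of the second law of the observations from the first, using the chi-square divergence at each step.

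We use the following fact twice. If one outcome has probability at least $1/2$ under the first law, then by the Cauchy–Schwarz inequality its chi-square term is at most twice the sum of the other terms.

The revealed data are independent and identically distributed over $\theta$. By (11), the outcomes $1,\dots,J$ have equal probabilities under the two priors. The outcome $0$ has probability at least $1/2$. By (10) and (12), the divergence of the revealed data is at most

$$3\sum_{j>J}\sum_i\mu_{ij}\Delta_{ij}^2=O(\delta).$$

An evaluation reveals a type, and adds nothing if that type is already known. Otherwise the point has a count $j\le J$. Given the past, its type has the conditional law given this count, since the points are independent.

If $1\le j\le J$, then by (11) and (12) the divergence of the two conditional laws is at most

$$\frac{\sum_i\mu_{ij}\Delta_{ij}^2}{\sum_i\mu_{ij}}\le\sum_iB^{-(i-j)^2}\Delta_{ij}^2=O(\varepsilon^2/B).$$

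Now let $j=0$. The expected sizes of class $0$ under the two priors are at least $N/2$. By (10), (11) and (12) they differ by $O(\delta/\varepsilon)$, which is $O(\varepsilon N)$ because $\varepsilon^2N\ge1$. So the conditional probability of type $i\ge1$ is at most $2\mu_{i0}/N$ under the first prior, and changes by a factor $1+O(\varepsilon e^{4i})$ under the second. Type $0$ has conditional probability at least $1/2$. Since $\mu_{i0}=\delta\kappa B^{1-i^2}$ and $\kappa\le N/B$, the divergence is

$$O\Big(\frac{\varepsilon^2}{N}\sum_{i\ge1}\mu_{i0}e^{8i}\Big)=O(\varepsilon^2/B).$$

By the chain rule, the total divergence is $O(\delta+M\varepsilon^2/B)=O(\delta)$. For small $\delta$, Pinsker's inequality bounds the total variation distance by $0.1$. The error probabilities of any test then sum to at least $0.9$, which is a contradiction. □

**Proof for Theorem 2:** *Upper bound.* For large $k$ we have $m\le k$, so $k'\le2k=S_0$. The Cauchy–Schwarz inequality then gives $K_j\ge1$ for all $j\ge1$. The budget of draws is exceeded with probability $O(1/\ell)$, and the loss is then $1$. It therefore suffices to bound the risk without that limit. Condition on the splitting.

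Let $\mathcal G$ be the event that

$$|\hat n_i-n_i|\le\ell^{-1}\max(n_i,\ell^4),\qquad1\le i\le m .$$

Bernstein's inequality gives $P(\mathcal G^c)\le2me^{-\ell^2/3}$. For any selected $j$,

$$\frac C{\hat C}=\gamma\sum_{l=1}^M\frac1{\lambda_{\theta_l}},\qquad\gamma=\frac{\hat S_{j+1}/\hat S_j}{M+\hat K_j-1}\le\frac{\hat S_j}{\hat S_{j-1}}\le2km .$$

A point $\theta$ is picked from a given sample with probability at most $p_{j+1}(\lambda_\theta)$, and

$$\sum_{\theta:\,q(\theta)>0}\frac{p_{j+1}(\lambda_\theta)}{\lambda_\theta^2}\le2k .$$

So the risk given any pilot is bounded by a polynomial in $k$, and $\mathcal G^c$ contributes $o(1)$.

Now condition on a pilot in $\mathcal G$. If no index is admissible, the loss is $1$. Otherwise, every admissible $j$ satisfies $\hat S_i/S_i=1+O(1/\ell)$ for $i\in\{j-1,j,j+1\}$, and $n_{j+1}\ge\ell^4/2$. For the selected $j$, class $j+1$ is empty in some new sample with probability at most $Me^{-n_{j+1}}=o(1)$.

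Fix $\theta$, and let $W$ be the number of other points in class $j+1$ of a new sample. As $W$ is a sum of independent indicators,

$$E\frac1{1+W}=\int_0^1Ez^W\,dz\le\int_0^1e^{-(1-z)EW}dz\le\frac1{n_{j+1}-1}.$$

So $\theta$ is picked with probability at most $(1+o(1))P_{j+1}(\theta)$. The loss is nonnegative, so up to a factor $1+o(1)$ we may bound it with $\theta_1,\dots,\theta_M$ drawn independently from $P_{j+1}$.

Under that law, $Z_l=S_{j+1}/(S_j\lambda_{\theta_l})$ has mean $1$ and variance at most $v=K_j-1$. Also

$$\frac C{\hat C}=\frac{\xi}{M+v}\sum_lZ_l,\qquad\xi=1+O(1/\ell).$$

Expanding the square gives

$$E\Big(\frac{\xi}{M+v}\sum_lZ_l-1\Big)^2\le\frac v{M+v}+(\xi-1)^2 .\tag{13}$$

In particular, the conditional risk on $\mathcal G$ is always at most $1+o(1)$. By Lemma 1 we may therefore assume that $n_1\ge L/2$, at a cost of $o(1)$.

Fix $\sigma^2>x^2/2$. Since $L/2\le S_1\le L$,

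$$D:=\log(S_0/S_1)=(x+o(1))\sqrt\ell .$$

Let $j^*$ be the first $j\geq1$ with $K_j\le e^{\sigma^2}$, or infinity if there is none. For finite $i\le j^*$, summing second differences gives

$$\log S_i\ge\log(2k)-iD+\frac{\sigma^2i(i-1)}2\ge\ell-\frac{(D+\sigma^2/2)^2}{2\sigma^2}.\tag{14}$$

On the other hand $S_i\le2k\,i!$. The first inequality in (14) then gives $\sigma^2(i-1)/2\le D+\log i$. Hence $j^*=O(\sqrt\ell)$ and $\log\{(j^*+1)!\}=o(\ell)$. Since all $K_i\ge1$, we also have $S_{j^*+1}\ge e^{-D}S_{j^*}$. So (14) yields

$$n_i\ge k^{1-x^2/(2\sigma^2)-o(1)}\ge2\ell^4,\qquad1\le i\le j^*+1,$$

for large $k$. On $\mathcal G$ the index $j^*$ is thus admissible, and the selected index satisfies $K_j\le(1+o(1))e^{\sigma^2}$. Insert this in (13) and let $\sigma^2\downarrow x^2/2$.

*Lower bound.* Fix $0<\sigma^2<x^2/2$ and $\zeta>0$. Let $q$ vanish outside a known set of $k$ points. On that set, let $\log\lambda_\theta$ be independent $N(\nu,\sigma^2)$ variables, where $ke^{\nu+\sigma^2/2}=2m$. Thus $\nu=-(x+o(1))\sqrt\ell$. Take $s\sim N(0,\zeta^2)$ independently, and put $q(\theta)=e^s\lambda_\theta$. Then $C=e^s\Lambda$, where $\Lambda=\sum\lambda_\theta$ and $\Lambda/(2m)\to1$ in probability.

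Reveal independent Poisson counts $X_\theta$ with means $\lambda_\theta$. They are independent of $s$. Their total is at least $m$ with probability tending to one, so they supply the $m$ draws as in the preceding proof. With $j_0=\lceil2\sqrt\ell/x\rceil$,

$$P\big(\max_\theta X_\theta\ge j_0\big)\le kE\lambda_\theta^{j_0}=\exp\{\ell(-1+2\sigma^2/x^2+o(1))\}\to0 .$$

Given the counts, the $\log\lambda_\theta$ are independent. The law of each is $N(\nu+\sigma^2X_\theta,\sigma^2)$, reweighted by the factor $e^{-\lambda_\theta}$. Its total variation distance from that normal law is at most the mean of $1-e^{-\lambda_\theta}$ under the normal law. When $X_\theta<j_0$, this is at most

$$e^{\nu+\sigma^2j_0+\sigma^2/2}=\exp\{\sqrt\ell\,(-x+2\sigma^2/x+o(1))\}\to0 .$$

We may assume that the procedure evaluates $M$ distinct points $\theta_1,\dots,\theta_M$ of the known set. Couple the evaluations one at a time. Up to total variation distance $o(1)$, the variables

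$$\log q(\theta_l)-\nu-\sigma^2X_{\theta_l},\qquad l=1,\dots,M,$$

are independent $N(s,\sigma^2)$ given $s$, the counts and the randomization, however the points are chosen. In this normal experiment the posterior law of $s$ is normal, with variance $\omega^2=(M/\sigma^2+\zeta^{-2})^{-1}$.

Let $\phi_H(z)=\min\{(z-1)^2,H\}$. This loss is bounded, and $\sup_{z\ge0}|\phi_H(az)-\phi_H(z)|\to0$ as $a\to1$. In the Bayes risk for $\phi_H$ we may therefore replace $\Lambda$ by $2m$ and pass to the normal experiment, with error $o(1)$. Thus

$$\liminf R(m,M)\ge\inf_{b\ge0}E\,\phi_H(be^{\omega Z}),\qquad Z\sim N(0,1).$$

The expectation is continuous in $b$ on the compact interval $[0,\infty]$, and it increases with $H$. As $H\to\infty$, its minimum therefore tends to

$$\inf_{b\ge0}E(be^{\omega Z}-1)^2=1-e^{-\omega^2}.$$

Finally let $\zeta\to\infty$ and $\sigma^2\uparrow x^2/2$. □
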